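# Divergence-free and volume-preserving Lipschitz extensions from closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E\subset\mathbb R^n$ be closed and nonempty, with $n\ge2$. We characterize by a flux inequality the Lipschitz maps $E\to\mathbb R^n$ that extend to divergence-free Lipschitz fields, and we compute the least Lipschitz constant up to a dimensional factor. For $n\ne4$, an analogous volume inequality decides whether an orientation-preserving bi-Lipschitz homeomorphism of $\mathbb R^n$ agrees on $E$ with one of Jacobian determinant $1$. For $n=4$ we prove necessity, and sufficiency under an invertibility condition of Clarke's type. Finally, requiring a divergence-free extension from $N$ points to depend linearly on the data costs a factor of order $\log N$ in the worst case.

*Keywords:* Generalized Jacobian; Green–Stokes formula; Whitney extension; Divergence-free field; Volume-preserving map

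## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be Lipschitz, with $n\ge2$, and let $JF(x)$ be its Jacobian matrix at a point of differentiability. Clarke's generalized Jacobian $\mathcal JF(x_0)$ is the convex hull of the limits of $JF(x_i)$ as $x_i\to x_0$ [6]. Difference quotients give its support function in directions of rank one, and so determine its plenary hull [15]. Imbert [16] obtained all directions from the Green–Stokes formula:

$$\sigma_{\mathcal JF(x_0)}(M)=\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac1{\varepsilon^n}\int_{\partial(x+[0,\varepsilon]^n)}\langle F,M\nu\rangle\,dS. \tag{1}$$

Here $\nu$ is the outer normal and $dS$ is surface measure.

A bound on $\mathcal JF$ in the direction $M$ therefore restricts the values of $F$ through their fluxes. We ask whether it restricts them in any other way. If $F$ is known only on a closed set, when can the remaining values be chosen so that the bound holds? For $M=\pm\mathrm{Id}$ this includes Whitney's extension problem for incompressible Lipschitz fields.

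**Definition 1.** Let $E\subset\mathbb R^n$ be closed and nonempty. Put $\Omega=\mathbb R^n\setminus E$ and $d(x)=\operatorname{dist}(x,E)$, and let $\pi(x)$ be a Borel choice of a point of $E$ nearest to $x$. A *polycube* is a nonempty finite union of closed dyadic cubes. For a polycube $A$ and a Lipschitz map $f:E\to\mathbb R^n$, set

$$\Phi_f(A)=\int_{\partial A}\langle f\circ\pi,\nu\rangle\,dS,\qquad P(A)=\int_{\partial A}d\;dS.$$

Any Lipschitz extension $F$ of $f$ satisfies $|F-f\circ\pi|\le \operatorname{Lip}(F)\,d$. Hence

$$\Big|\int_A\operatorname{div}F-\Phi_f(A)\Big|\le \operatorname{Lip}(F)\,P(A). \tag{2}$$

Our first result says that (2) is the only obstruction. We write $|A|$ for Lebesgue measure.

**Theorem 1.** *Let $n\ge2$, let $f:E\to\mathbb R^n$ be Lipschitz, and let $a\le b$, where $a=-\infty$ and $b=+\infty$ are allowed. Then $f$ has a Lipschitz extension $F$ to $\mathbb R^n$ with $a\le\operatorname{div}F\le b$ almost everywhere if and only if, for some $\lambda\ge0$,*

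$$a|A|-\lambda P(A)\le\Phi_f(A)\le b|A|+\lambda P(A)\quad\text{for every polycube }A. \tag{3}$$

*Every such extension gives (3) with $\lambda=\operatorname{Lip}F$. Conversely, (3) gives an extension with $\operatorname{Lip}F\le C(n)(\operatorname{Lip}f+\lambda)$.*

Divergence-free extension from domains with regular boundary is studied in [17, 13]. Solenoidal Lipschitz truncation [25] involves irregular sets, but starts from a field that is already solenoidal on the whole space. Closest to our method are [8, 9], which solve the divergence equation on irregular domains by local decompositions and relate it to Poincaré inequalities. The passage from boundary inequalities to bounded transport is familiar from Laczkovich's work on uniformly spread sets [19]. Theorem 1 gives a criterion for each individual datum on every closed set.

There is a nonlinear counterpart. The theorems of Moser and Dacorogna [22, 7] on prescribed Jacobians fail in the bi-Lipschitz category, by examples of Burago–Kleiner [4] and McMullen [20]. Nevertheless, volume is the only obstruction to correcting a given map relative to $E$, at least outside dimension four.

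**Theorem 2.** *Let $n\ge2$, let $F$ be an orientation-preserving bi-Lipschitz homeomorphism of $\mathbb R^n$, and let $0<a\le b<\infty$. Consider the following statements.*

(i) *There is a bi-Lipschitz homeomorphism $G$ of $\mathbb R^n$ with $G=F$ on $E$ and $a\le\det JG\le b$ almost everywhere.*

(ii) *For some $\lambda\ge0$,*

$$a|A|-\lambda P(A)\le|F(A)|\le b|A|+\lambda P(A)\quad\text{for every polycube }A. \tag{4}$$

*Then* (i) *implies* (ii). *If $n\ne4$, then* (ii) *implies* (i), *with a bi-Lipschitz constant for $G$ depending only on $n,a,b,\lambda$ and that of $F$. If $n=4$, then* (ii) *implies* (i) *provided $F$ is a finite composition of Lipschitz maps, each having all its generalized Jacobians in one compact convex set of invertible matrices.*

Without differential constraints, extension is achieved up to a constant by linear operators [26, 11]. This fails for divergence-free fields. For a restriction $f$ to $E$ of a divergence-free Lipschitz field, let $\|f\|_E$ be the least Lipschitz constant of such an extension. Let $\tau(E)$ be the infimum of the numbers $\tau$ for which these restrictions have divergence-free extensions $Tf$, linear in $f$, with $\operatorname{Lip}(Tf)\le\tau\|f\|_E$.

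**Theorem 3.** *For $n\ge2$ and $N\ge2$,*

$$C(n)^{-1}\log N\le\sup_{\#E=N}\tau(E)\le C(n)\log N.$$

*Moreover, $\tau(\mathbb Z^n)=\infty$.*

The upper bound uses Räcke's routing theorem [24]. Logarithmic lower bounds are known for routing on grids [1], but we give a direct proof by the Green–Stokes formula.

Section 2 collects the tools, and Section 3 proves Theorem 1. Section 4 extends (1), in directions of rank $n$, to maps given only on a closed set. Theorems 2 and 3 are proved in Sections 5 and 6. Section 7 contains examples and consequences.

## 2. Preliminaries

Constants $C$ depend only on $n$, except in Sections 5 and 7, where they may also depend on the data.

Let $\mathcal W$ be the Whitney decomposition of $\Omega$ into closed dyadic cubes. For $Q\in\mathcal W$ of side $\ell_Q$, let $Q(t)$ be the closed concentric cube of side $(1+2t)\ell_Q$. Let $U_Q$ be the interior of the union of the Whitney cubes meeting $Q$. We use the following standard facts [26, Chapter VI].

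**(W1)** On $Q$ one has $\operatorname{diam}Q\le d\le5\operatorname{diam}Q$. The sides of touching cubes differ by a factor at most $4$. The sets $U_Q$ are connected, have bounded overlap, and contain $Q(t)$ for $t<1/4$. Up to translation and dilation, only finitely many configurations of cubes occur around $Q$.

**(W2)** There is a smooth partition of unity $(\varphi_Q)$ on $\Omega$ such that $\operatorname{supp}\varphi_Q\subset Q(1/16)$, $\varphi_Q\ge1/C$ on $Q$, and $|\nabla\varphi_Q|\le C/\ell_Q$. A Lipschitz map $f$ on $E$ has an extension $\bar f$, linear in $f$ and smooth on $\Omega$, with

$$\operatorname{Lip}\bar f+\sup_\Omega d\,|D^2\bar f|\le C\operatorname{Lip}f.$$

Two distinct Whitney cubes are *adjacent* if their intersection has dimension $n-1$. This makes $\mathcal W$ a graph of bounded degree.

**(W3)** Let $\Gamma\subset\Omega$ be connected, with diameter at most $\kappa r$ and with $r/\kappa\le d\le\kappa r$ on $\Gamma$. Then any two cubes meeting $\Gamma$ are at graph distance at most $C(n,\kappa)$.

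Indeed, the open $r/(2\kappa)$-neighbourhood of $\Gamma$ meets boundedly many cubes, and it stays connected when their $(n-2)$-dimensional faces are removed.

Give the edge $QQ'$ the *capacity* $c(Q,Q')=\int_{Q\cap Q'}d\;dS$, which is comparable to $|Q|$. If $A$ is the union of a finite family $\mathcal A\subset\mathcal W$, then $P(A)$ is the total capacity of the edges leaving $\mathcal A$. Moreover,

$$\int\Big|\sum_{Q\in\mathcal A}\varphi_Q-\mathbf 1_A\Big|\le CP(A). \tag{5}$$

To see this, suppose the integrand is nonzero somewhere inside a cube $Q$. Then $Q$ touches a cube $Q'$ such that exactly one of the two belongs to $\mathcal A$. By (W3), an edge leaving $\mathcal A$ lies at bounded graph distance from $Q$. Summing $|Q|$ over these cubes gives (5).

A *flow* is an antisymmetric function $j$ on adjacent pairs. We put $\partial j(Q)=\sum_{Q'}j(Q,Q')$. The next lemma is a form of Gale's theorem [12].

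**Lemma 1.** *Let $\mathcal W_0\subset\mathcal W$, and let $a_Q\le b_Q$ be real numbers for $Q\in\mathcal W_0$. Suppose that every finite $\mathcal A\subset\mathcal W_0$, with union $A$, satisfies*

$$\sum_{\mathcal A}a_Q\le\lambda P(A),\qquad \sum_{\mathcal A}b_Q\ge-\lambda P(A).$$

*Then there is a flow with $|j|\le\lambda c$ and $a_Q\le\partial j(Q)\le b_Q$ on $\mathcal W_0$.*

**Proof.** By compactness we may assume that $\mathcal W_0$ is finite. If there is no such flow, separation gives numbers $t_Q$, zero outside $\mathcal W_0$, with

$$\sum_Q(t_Q^+a_Q-t_Q^-b_Q)>\max_{|j|\le\lambda c}\sum_Qt_Q\,\partial j(Q)=\lambda\sum_{\text{edges}}c(Q,Q')|t_Q-t_{Q'}|.$$

Apply the first hypothesis to $\{t_Q>s\}$ and the second to $\{t_Q<-s\}$. Integrating over $s>0$ gives the opposite inequality. □

**Lemma 2.** *Let $S$ be a compact subset of a connected open set $U$. Each smooth $g$ supported in $S$ with $\int g=0$ is the divergence of a field $v\in C_c^\infty(U;\mathbb R^n)$, depending linearly on $g$, with $\|v\|_{C^1}\le C(S,U)\|g\|_{C^1}$.*

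**Proof.** This is classical. For $U=(0,1)^n$, choose $\theta\in C_c^\infty(0,1)$ of integral $1$, and set

$$g_i(x)=\theta(x_1)\cdots\theta(x_i)\int g(t_1,\dots,t_i,x_{i+1},\dots,x_n)\,dt.$$

Thus $g_0=g$ and $g_n=0$. Let $v_i$ be the compactly supported primitive of $g_{i-1}-g_i$ in the variable $x_i$. For general $U$, use a finite partition of unity subordinate to cubes, and transfer the integrals of the pieces along chains of overlapping cubes by fixed bump functions. □

**Lemma 3.** *Let $g$ be bounded and measurable. If $\int_Ag\le\lambda P(A)$ for all dyadic cubes $A$ in an open set $O$, then $g\le0$ almost everywhere on $E\cap O$.*

**Proof.** Let dyadic cubes $A$ shrink to a Lebesgue point of $g$ that is a density point of $E$. Then $\sup_Ad=o(\operatorname{diam}A)$, so $P(A)=o(|A|)$. □

We use two more elementary facts. Lipschitz maps that agree on $E$ have the same Jacobian almost everywhere on $E$. A map $u$ with $|u|\le Cd$ that is $C^1$ on $\Omega$ with bounded derivative is Lipschitz on $\mathbb R^n$. For the latter, note that $d(x)+d(y)\le|x-y|$ whenever $[x,y]$ meets $E$.

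## 3. Extensions with bounds on the divergence

### 3.1. From flows to vector fields

A bounded function need not be the divergence of a Lipschitz field [20]. We therefore work with functions that are regular at the scale $d$:

$$h\in C^\infty(\Omega),\qquad |h|+d\,|\nabla h|\le\Lambda. \tag{6}$$

**Lemma 4.** *Let $h$ satisfy (6), and let $j$ be a flow with $|j|\le\Lambda c$. Define numbers $\mu_Q$ by*

$$\partial j(Q)=\int\varphi_Q(\mu_Q-h). \tag{7}$$

*There is a field $v$ on $\mathbb R^n$, linear in $(h,j)$, zero on $E$ and smooth on $\Omega$, such that*

$$\operatorname{Lip}v\le C\Lambda,\qquad h+\operatorname{div}v=\sum_Q\mu_Q\varphi_Q\quad\text{on }\Omega. \tag{8}$$

**Proof.** Equation (7) gives $|\mu_Q|\le C\Lambda$. Let $\eta_Q$ be rescaled copies of one smooth bump, supported in $\operatorname{int}Q$ and of integral $1$. Put

$$g_Q=\varphi_Q(\mu_Q-h)-\frac12\sum_{Q'}j(Q,Q')(\eta_Q+\eta_{Q'}).$$

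This function is compactly supported in $U_Q$, has integral zero, and satisfies $|g_Q|+\ell_Q|\nabla g_Q|\le C\Lambda$. By antisymmetry of $j$,

$$\sum_Qg_Q=\sum_Q\mu_Q\varphi_Q-h.$$

Apply Lemma 2 to the finitely many rescaled configurations. We obtain fields $v_Q\in C_c^\infty(U_Q;\mathbb R^n)$ with $\operatorname{div}v_Q=g_Q$ and $|Jv_Q|\le C\Lambda$. By bounded overlap, all finite sums of these fields are $C\Lambda$-Lipschitz. Their pointwise limit $v=\sum v_Q$ has the required properties. □

**Proposition 1.** *Let $h$ satisfy (6), let $a,b$ be as in Theorem 1, and let $\mathcal W_0\subset\mathcal W$. Suppose that*

$$a|A|-\Lambda P(A)\le\int_Ah\le b|A|+\Lambda P(A) \tag{9}$$

*for all nonempty finite unions $A$ of cubes of $\mathcal W_0$. Then there is a flow with $|j|\le C\Lambda c$ for which the numbers (7) satisfy $a\le\mu_Q\le b$ on $\mathcal W_0$. Consequently there is a field $v$ as in Lemma 4 with these numbers.*

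**Proof.** We may assume $\mathcal W_0\ne\emptyset$. Testing (9) on one cube gives $a\le C_0\Lambda$ and $b\ge-C_0\Lambda$, where $C_0=C_0(n)\ge1$. Replace $[a,b]$ by its nonempty intersection with $[-C_0\Lambda,C_0\Lambda]$. Since $|h|\le\Lambda$, condition (9) persists.

Set $a_Q=\int\varphi_Q(a-h)$ and $b_Q=\int\varphi_Q(b-h)$. By (5) and (9), Lemma 1 applies with $\lambda=C\Lambda$. Its conclusion is precisely $a\le\mu_Q\le b$ on $\mathcal W_0$. □

### 3.2. Proof of Theorem 1

Necessity follows from (2). Conversely, assume (3) and put $h=\operatorname{div}\bar f$. By (W2) and (2), conditions (6) and (9) hold with $\Lambda=C(\operatorname{Lip}f+\lambda)$, the latter for all polycubes.

Apply Proposition 1 with $\mathcal W_0=\mathcal W$, and set $F=\bar f+v$. Then $F=f$ on $E$ and $\operatorname{Lip}F\le C\Lambda$. By (8), $a\le\operatorname{div}F\le b$ on $\Omega$. Almost everywhere on $E$ we have $\operatorname{div}F=h$, and Lemma 3 gives $a\le h\le b$ there. □

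## 4. Application: the support function for a partially defined map

**Corollary 1.** *Let $f:E\to\mathbb R^m$ be Lipschitz, let $x_0\in E$, and let $M$ be an $m\times n$ matrix of rank $n$. Then, in $[-\infty,\infty)$,*

$$\inf_F\sigma_{\mathcal JF(x_0)}(M)=\inf_{\lambda>0}\ \lim_{r\to0^+}\ \sup_{A\subset B(x_0,r)}\frac1{|A|}\int_{\partial A}\big(\langle f\circ\pi,M\nu\rangle-\lambda d\big)\,dS.$$

*Here $F$ ranges over the Lipschitz extensions of $f$, and $A$ over polycubes.*

When $x_0$ is interior to $E$, this is (1) with polycubes in place of cubes.

**Proof.** The generalized Jacobian is unchanged if a null set is omitted in its definition [29]. Thus

$$\sigma_{\mathcal JF(x_0)}(M)=\lim_{r\to0^+}\operatorname*{ess\,sup}_{B(x_0,r)}\operatorname{div}(M^TF).$$

Together with (2), this proves the inequality $\ge$.

Let $b$ be a real number exceeding the right-hand side. For some $r$ and $\Lambda$, the function $h=\operatorname{div}(M^T\bar f)$ satisfies (6), and satisfies (9) with $a=-\infty$ for all polycubes in $B(x_0,r)$. Apply Proposition 1 to the Whitney cubes contained in that ball, and put

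$$F=\bar f+M(M^TM)^{-1}v.$$

Since $x_0\in E$, only these cubes contribute to (8) near $x_0$. Using Lemma 3 on $E$, we obtain $\operatorname{div}(M^TF)\le b$ almost everywhere near $x_0$. □

## 5. Extensions with bounds on the determinant

We need a nonlinear substitute for (2), and one for the extension $\bar f$.

### 5.1. Homeomorphisms that fix $E$

**Lemma 5.** *Let $H$ be an orientation-preserving $L$-bi-Lipschitz homeomorphism of $\mathbb R^n$ that fixes $E$ pointwise. Then every polycube satisfies*

$$|H(A)\,\triangle\,A|\le C(n,L)P(A).$$

**Proof.** We first bound the displacement of $H$ in the graph $\mathcal W$.

*Claim.* There is $\kappa=\kappa(n,L)$ such that each $x\in\Omega$ is joined to $H(x)$ by a path in $B(x,\kappa d(x))$ on which $d\ge d(x)/\kappa$.

Otherwise, take counterexamples $E_i,H_i,x_i$ with $\kappa=i$, and rescale so that $x_i=0$ and $d_i(0)=1$. We have $|H_i-\mathrm{id}|\le(L+1)d_i$. Along a subsequence, $d_i\to d_\infty$ and $H_i\to H_\infty$ locally uniformly. The limit $H_\infty$ is an orientation-preserving bi-Lipschitz homeomorphism fixing $\{d_\infty=0\}$. It therefore permutes the components of $\{d_\infty>0\}$.

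Let $U$ be the component containing $0$. Then $H_\infty(U)=U$, by the following degree argument (compare Brown and Kister [3]). The map equal to $H_\infty$ on $U$ and to the identity elsewhere is continuous and proper. If $H_\infty(U)\ne U$, its degree is $0$ over $U$ and $2$ over $H_\infty(U)$, which is impossible.

Join $0$ to $H_\infty(0)$ by a path in $U$, and append the segment to $H_i(0)$. For large $i$ this contradicts the choice of the counterexamples. The claim follows.

By (W3), cubes containing $x$ and $H(x)$ are now at graph distance at most $k=k(n,L)$. Let $u=\mathbf 1_A$, let $u_Q$ be its mean on $Q$, and put $\bar u=u_Q$ on $Q$. Apply the Poincaré inequality for functions of bounded variation on each union of two adjacent cubes, and sum. This gives

$$\int_\Omega|u-\bar u|+\sum_{\text{edges}}c(Q,Q')|u_Q-u_{Q'}|\le CP(A).$$

Moreover,

$$\int_{\mathbb R^n}|u\circ H-u|\le(1+L^n)\int_\Omega|u-\bar u|+\int_\Omega|\bar u\circ H-\bar u|.$$

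On $Q$, the last integrand is at most the sum of $|u_R-u_{R'}|$ over the edges within $k$ steps of $Q$. These edges have capacities comparable to $|Q|$, and each is counted for boundedly many $Q$. Thus $|H^{-1}(A)\triangle A|\le CP(A)$. Apply this to $H^{-1}$. □

### 5.2. Smoothing away from $E$

**Proposition 2.** *Let $F$ be as in Theorem 2, with the additional hypothesis if $n=4$. There is an orientation-preserving bi-Lipschitz homeomorphism $\hat F$ of $\mathbb R^n$ that equals $F$ on $E$, is smooth on $\Omega$, and satisfies $d\,|D^2\hat F|\le C$ there. For $n\ne4$, the constants depend only on $n$ and the bi-Lipschitz constant $L$ of $F$.*

**Proof for $n=4$.** Suppose first that $JF$ lies in a compact convex set $\mathcal K$ of invertible matrices. Let $\delta$ be a regularized distance [26]: it is smooth on $\Omega$, comparable to $d$, and $|\nabla\delta|+d|D^2\delta|\le C$. For a mollifier $\eta$, put

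$$\hat F(x)=\int F(x-\varepsilon\delta(x)y)\,\eta(y)\,dy.$$

This map is Lipschitz, equals $F$ on $E$, and satisfies $d|D^2\hat F|\le C/\varepsilon$ on $\Omega$. Its Jacobian lies almost everywhere in the closed $C\varepsilon$-neighbourhood $\mathcal K'$ of $\mathcal K$. For small $\varepsilon$, the convex set $\mathcal K'$ consists of invertible matrices. Since $\hat F(x)-\hat F(y)\in\mathcal K'(x-y)$, the map $\hat F$ is a bi-Lipschitz homeomorphism with the orientation of $F$.

For a composition, smooth each factor relative to the image of $E$ under the preceding factors. □

For $n\ne4$ we use the finiteness method of Carleson [5] and Väisälä [28], together with smoothing theory.

For a homeomorphism $h$ between open subsets of $\mathbb R^n$, let $\Sigma(h)$ be the pullback of the standard smooth structure. Two structures are *isotopic rel $D$* if one is carried to the other by an isotopy that starts at the identity and is stationary near the closed set $D$. The following facts hold for $n\ne4$.

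**(S1)** If $F$ is a homeomorphism of $\mathbb R^n$ and $U$ is open, then $\Sigma(F|_U)$ is isotopic to the standard structure.

**(S2)** If two structures are isotopic rel $D$, there is a neighbourhood $V$ of $D$ such that the isotopy can be chosen stationary on $V$ and smaller than any prescribed positive continuous function.

**(S3)** Let $U$ be an open cube. Let $Z\subset U$ consist of the complement of a relatively compact open subcube, together with the intersections of $U$ with finitely many closed cubes. The structures agreeing with a given one near $Z$ form finitely many isotopy classes rel $Z$.

For $n\le3$, any two structures agreeing near a closed set are isotopic relative to it by arbitrarily small isotopies [21, 23, 14], which gives all three facts.

For $n\ge5$, concordance implies relative small isotopy, and concordance classes rel $Z$ correspond to homotopy classes of maps into $\mathrm{TOP}/\mathrm O$ rel $Z$ [18, Essays I and IV]. The first statement gives (S2). Since $\mathbb R^n$ is contractible, $\Sigma(F)$ is concordant to the standard structure, and restricting the concordance gives (S1). All homotopy groups of $\mathrm{TOP}/\mathrm O$ are finite [18, Essay V], which gives (S3).

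We also need the deformation theorem of Edwards and Kirby [10, Theorem 5.1], in the following form.

**(EK)** Let $S$ be compact in an open cube $O$, and let $V$ be a neighbourhood of a closed set $D$. Consider embeddings $e:O\to\mathbb R^n$ that are the identity on $V\cap O$ and are sufficiently close to the inclusion. To each one can assign continuously a homeomorphism $\tilde e$ of $\mathbb R^n$ with $\tilde e=e$ on $S$. It is joined to the identity by an isotopy stationary on a fixed neighbourhood of $D$ and outside a fixed compact subset of $O$. The inclusion is assigned the identity.

If $e_t$ is the deformation in [10], this isotopy is $e\circ e_t^{-1}$, extended by the identity.

**Proof of Proposition 2 for $n\ne4$.** Colour $\mathcal W$ with $k=k(n)$ colours so that the cubes $Q(1/6)$ of each colour are disjoint. Put $t_q=2^{-q-4}$, and let $D_q$ be the union of the cubes $Q(t_q)$ with $Q$ of colour at most $q$. Near a cube $Q$ of centre $z$, we *normalize* maps by using the coordinates $(x-z)/\ell_Q$ in $\Omega$ and $(y-F(z))/\ell_Q$ in $F(\Omega)$.

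Starting with $F_0=F|_\Omega$, we construct homeomorphisms $F_q:\Omega\to F(\Omega)$ with three properties.

(a) $F_q$ is obtained by precomposing $F_{q-1}$ with homeomorphisms supported in the cubes $Q(1/8)$ of colour $q$. Their normalizations lie in a compact set of homeomorphisms of $\mathbb R^n$.

(b) For $Q$ of colour at most $q$, the normalized restrictions of $F_q$ to $\operatorname{int}Q(t_q)$ lie in a $C^\infty_{\rm loc}$-compact set of local diffeomorphisms.

(c) $\Sigma(F_q)$ is isotopic to the standard structure rel $D_q$.

All compact sets and finite lists are chosen at once for all $E$ and all $L$-bi-Lipschitz $F$. For $q=0$ only (c) is required, and it is (S1).

Suppose $F_{q-1}$ is given. Let $D$ be the union of the cubes $R(t_q)$ with $R$ of colour less than $q$. For $Q$ of colour $q$, put

$$B=Q(1/6),\qquad O=\operatorname{int}Q(1/8),\qquad B'=Q(1/16),\qquad S=Q(t_q).$$

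Let $W$ be the part of $\operatorname{int}B$ covered by the sets $\operatorname{int}R(t_{q-1})$ with $R$ of colour less than $q$. Then $D\cap\bar O\subset W$. There are finitely many normalized configurations of these sets, and we treat each separately.

*Step 1: reduction to finitely many models.* Consider embeddings of $B$ that are local diffeomorphisms on $W$, with uniform convergence on $B$ and $C^\infty_{\rm loc}$ convergence on $W$. By (a) at the earlier stages, the normalized map $F_{q-1}|_B$ is a composition of boundedly many maps from compact families of homeomorphisms. Together with (b), this places it in a compact subset $\mathcal H$ of that space.

Fix $h_0\in\mathcal H$, and choose $\chi\in C_c^\infty(h_0(W))$ equal to $1$ near $h_0(D\cap\bar O)$. For $h\in\mathcal H$ near $h_0$,

$$\alpha_h(y)=y+\chi(y)\big(h(h_0^{-1}(y))-y\big)$$

is a diffeomorphism of $\mathbb R^n$ that depends continuously on $h$ in $C^\infty$. By stability of degree, $h(\operatorname{int}B)$ contains a fixed neighbourhood of $h_0(\bar O)$. Hence

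$$e_h=h^{-1}\circ\alpha_h\circ h_0$$

is defined on $O$. It depends continuously on $h$, is the inclusion for $h=h_0$, and is the identity on a fixed neighbourhood of $D\cap\bar O$. Applying (EK) with the compact set $B'$ gives

$$h\circ\tilde e_h=\alpha_h\circ h_0\quad\text{on }B'.$$

Cover $\mathcal H$ by finitely many compact neighbourhoods on which this construction works. Precompose $F_{q-1}$ with the resulting maps $\tilde e_h$, one for each cube of colour $q$, and call the result $F'$. Then $F'=F_{q-1}$ near $D$, and $\Sigma(F')$ is isotopic to the standard structure rel $D$. On each $B'$, the normalized map $F'$ equals $\alpha_h\circ h_0$. Here $h_0$ belongs to a finite list, and $\alpha_h$ and $\tilde e_h$ belong to compact families.

*Step 2: smoothing without bounds.* By (S2), there is an isotopy $\Theta_t$ of $\Omega$, stationary near $D$, such that $F'\circ\Theta_1$ is a diffeomorphism. We can take it so small that (EK) applies to its restriction to every $\operatorname{int}B'$. This gives an isotopy $\theta_t$, compactly supported in each $\operatorname{int}B'$ and stationary near $D$, which equals $\Theta_t$ near each $S$.

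The isotopy $\theta_t^{-1}\circ\Theta_t$ is stationary near $D_q$. It shows that $\Sigma(F'\circ\theta_1)$ is isotopic to the standard structure rel $D_q$.

*Step 3: recovering the bounds.* Call a homeomorphism $\vartheta$ *admissible for $h_0$* if it is compactly supported in $\operatorname{int}B'$, is the identity near $D$, and makes $h_0\circ\vartheta$ a diffeomorphism near $S$. Each normalized piece of $\theta_1$ is admissible for its model $h_0$.

For admissible $\vartheta$, the structures $\Sigma(h_0\circ\vartheta)$ on $\operatorname{int}B$ agree near

$$Z=(\operatorname{int}B\setminus\operatorname{int}B')\cup S\cup(D\cap\operatorname{int}B).$$

By (S3), they form finitely many isotopy classes rel $Z$. Choose one admissible representative of each class. Replace each piece of $\theta_1$ by its representative, and let $F_q$ be $F'$ precomposed with these representatives.

Since $\alpha_h$ is a diffeomorphism, $\Sigma(F'\circ\vartheta)=\Sigma(h_0\circ\vartheta)$ on $\operatorname{int}B'$. The isotopies rel $Z$ extend by the identity to $\Omega$, so the replacement preserves (c). Property (a) holds because only finitely many $\vartheta$ occur. Finally, $F_q=F_{q-1}$ on $D$, and near each $S$ the normalized map is $\alpha_h\circ(h_0\circ\vartheta)$. This proves (b) and completes the induction.

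Set $\hat F=F_k$ on $\Omega$ and $\hat F=F$ on $E$. By (b),

$$|J\hat F|+|(J\hat F)^{-1}|+d\,|D^2\hat F|\le C\quad\text{on }\Omega.$$

By (a), $|\hat F-F|\le Cd$ and $|\hat F^{-1}-F^{-1}|\le C\operatorname{dist}(\cdot,F(E))$. The last observation of Section 2 shows that $\hat F$ and its inverse are Lipschitz. Compactly supported homeomorphisms preserve orientation, so $\hat F$ does too. □

### 5.3. Proof of Theorem 2

Assume (i), and put $H=G^{-1}\circ F$. Then $a|H(A)|\le|F(A)|\le b|H(A)|$, so Lemma 5 gives (4).

Assume (ii), and take $\hat F$ from Proposition 2. Lemma 5, applied to $F^{-1}\circ\hat F$, gives

$$|\hat F(A)\,\triangle\,F(A)|\le CP(A).$$

Thus $\rho=\det J\hat F$ satisfies (6), and satisfies (9) for all polycubes, for some $\Lambda$. It is also bounded away from zero. Proposition 1 gives a Lipschitz field $v$, zero on $E$ and smooth on $\Omega$, such that

$$\rho+\operatorname{div}v=\mu,\qquad \mu=\sum_Q\mu_Q\varphi_Q\in[a,b].$$

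We now follow Moser [22]. For $0\le t\le1$, put $\rho_t=(1-t)\mu+t\rho$. Define $w_t=v/\rho_t$ on $\Omega$ and $w_t=0$ on $E$. Since $|v|\le Cd$ and $|\nabla\rho_t|\le C/d$, the fields $w_t$ are uniformly Lipschitz on $\mathbb R^n$. They generate bi-Lipschitz homeomorphisms $\Psi_t$, with $\Psi_0=\mathrm{id}$, that fix $E$ and are smooth on $\Omega$.

On $\Omega$ we have $\partial_t\rho_t+\operatorname{div}(\rho_tw_t)=0$. Liouville's formula gives

$$(\rho\circ\Psi_1)\det J\Psi_1=\mu.$$

Hence $G=\hat F\circ\Psi_1$ equals $F$ on $E$ and has determinant $\mu\in[a,b]$ on $\Omega$. Almost everywhere on $E$ its determinant is $\rho$, which lies in $[a,b]$ by Lemma 3. □

**Remark 1.** To obtain $a\le\det JG\le b$ on $\Omega$ alone, the proof needs (4) only for polycubes contained in $\Omega$.

**Remark 2.** The extra hypothesis for $n=4$ is used only in Proposition 2. We do not know whether it can be dropped.

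## 6. Linear extension operators

### 6.1. The upper bound in Theorem 3

We use Räcke's theorem [24] in the following form. Let a connected graph have $V\ge2$ vertices and positive capacities $\bar c$. There is a linear map $\mathcal R$ from functions $s$ of sum zero to flows such that $\partial\mathcal Rs=s$ and

$$\max\frac{|\mathcal Rs|}{\bar c}\le C\log V\,\min_{\partial j=s}\max\frac{|j|}{\bar c}. \tag{10}$$

The map is linear because it routes along a fixed convex combination of trees.

Let $\#E=N$, and put $h=\operatorname{div}\bar f$ and $s_Q=-\int\varphi_Qh$. By (2) and Proposition 1 with $a=b=0$, some flow $j_0$ satisfies

$$\partial j_0=s,\qquad |j_0|\le C\|f\|_E\,c.$$

By Lemma 4, it suffices to choose such a flow linearly in $s$, with a loss of $C\log N$. Since $\mathcal W$ is infinite, we first reduce it to a graph with $O(N^2)$ vertices.

Let $x$ be the centre of $Q$, let $r=d(x)$, and let $y=\pi(x)$. Call $Q$ a *root* if some $y'\in E$ satisfies $r/2<|y'-y|<12r$. Each pair $y,y'$ accounts for boundedly many cubes, so there are at most $CN^2$ roots.

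If $Q$ is not a root, then $d\ge r/2$ on the segment from $x$ to $y+6(x-y)$, and $d>5r$ at its far end. By (W1) and (W3), a path $\gamma_Q$ of bounded length in $\mathcal W$ leads from $Q$ to a cube $p(Q)$ of at least twice the side.

Call $Q'$ a *descendant* of $Q$ if $p^i(Q')=Q$ for some $i\ge0$. Since sides grow geometrically under $p$, all descendants lie within distance $C\ell_Q$ of $Q$. Their total volume is therefore at most $C|Q|$. Let $\mathcal T_R$ be the class of descendants of a root $R$, and let $\mathcal T_\infty$ contain the remaining cubes.

Given numbers $|u_Q|\le\Lambda|Q|$, send along each $\gamma_Q$ the sum of $u$ over the descendants of $Q$. Each edge lies on boundedly many paths $\gamma_Q$, all starting from cubes of comparable size. The resulting flow $\mathcal Su$ is linear in $u$ and satisfies

$$|\mathcal Su|\le C\Lambda c,\qquad \partial\mathcal Su=u-\sum_{R\text{ root}}\Big(\sum_{Q\in\mathcal T_R}u_Q\Big)\mathbf 1_{\{R\}}. \tag{11}$$

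Contract each class to one vertex, adding the capacities of parallel edges. These sums are finite because each $\mathcal T_R$ has finite volume. The contracted graph is connected because $\Omega$ is connected. Put

$$\bar s(R)=\sum_{Q\in\mathcal T_R}s_Q,\qquad \bar s(\infty)=-\sum_R\bar s(R).$$

Summing $j_0$ over parallel edges gives a flow $\bar j$ with $\partial\bar j=\bar s$ and $|\bar j|\le C\|f\|_E\,\bar c$. All these sums converge absolutely.

Distribute $\mathcal R\bar s$ over the original edges between classes, in proportion to their capacities. By (10), the resulting flow $j_1$ satisfies $|j_1|\le C(\log N)\|f\|_E\,c$. The function $s-\partial j_1$ has sum zero on each $\mathcal T_R$. By (11),

$$j=j_1+\mathcal S(s-\partial j_1)$$

satisfies $\partial j=s$ and $|j|\le C(\log N)\|f\|_E\,c$. It is linear in $f$, as required. □

### 6.2. The lower bound in Theorem 3

Let $K=2^p$, and suppose that $\mathbb Z^n\cap[0,K]^n\subset E\subset\mathbb Z^n$. We show that a linear divergence-free extension operator $T$ with bound $\tau$ satisfies $\tau\ge p/C$. Since also $\tau\ge1$, this proves both remaining assertions of Theorem 3.

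For each $i$, fix an index $l\ne i$. For a smooth function $\omega$, the field

$$W_i^\omega=\partial_l(x_l\omega)\,e_i-\partial_i(x_l\omega)\,e_l$$

is divergence-free and satisfies $W_i^\omega(0)=\omega(0)e_i$. Choose $\chi\in C_c^\infty(B(0,1/2))$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Translates of the fields $W_i^\chi$ show that $\|u\|_E\le C\sup_E|u|$ for bounded data $u$.

Every point of $[0,K]^n$ is within distance $\sqrt n$ of $E$. On that cube we therefore have

$$|Tu|\le C\tau\sup_E|u|,\qquad |T(W|_E)-W|\le C\tau\operatorname{Lip}W, \tag{12}$$

for bounded $u$ and for divergence-free Lipschitz $W$.

Now take $\omega(x)=\sum_{q=0}^p\chi(2^{-q}x)$ and $V(x)=\omega(x)x$. Then

$$\omega(0)=p+1,\qquad |V|\le CK,\qquad (1+|x|)|\nabla\omega|+(1+|x|)^2|D^2\omega|\le C.$$

It follows that

$$\operatorname{Lip}W_i^\omega\le C,\qquad |\partial_iV-W_i^\omega|\le C. \tag{13}$$

For $x\in[0,K]^n$, define

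$$Y(x)=T\big[V(\cdot-x)|_E\big](x)=\sum_{z\in E}\sum_{i=1}^nV_i(z-x)\,T[\mathbf 1_{\{z\}}e_i](x).$$

The sum is finite, so $Y$ is Lipschitz, and (12) gives $|Y|\le C\tau K$. Each field $T[\mathbf 1_{\{z\}}e_i]$ is divergence-free. Hence, by (12) and (13), almost everywhere on the cube,

$$\operatorname{div}Y(x)=-\sum_i\big\langle T[\partial_iV(\cdot-x)|_E](x),e_i\big\rangle=-n(p+1)+O(\tau).$$

The flux of $Y$ through the boundary of $[0,K]^n$ is at most $C\tau K^n$ in absolute value. The Green–Stokes formula gives $p+1\le C\tau$. □

## 7. Connections with known results; examples

### 7.1. Neither pairs of points nor single cubes suffice

Let $E$ be the unit sphere and $f(x)=x$. This map has no divergence-free Lipschitz extension, because its flux through the sphere is nonzero.

Yet any two of its values are matched by a divergence-free affine map of Lipschitz constant $1$. Its linear part is $uu^T-ww^T$, where $u,w$ are orthonormal and $u$ is parallel to the chord. Equivalently, $\mathrm{Id}$ lies in the plenary hull of the trace-free contractions.

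Moreover, (3) holds with $a=b=0$ for single cubes. By compactness, the boundary of a cube of side $\ell$ contains a point at distance at least $\ell/C$ from any given sphere. Thus $|A|\le CP(A)$ for cubes, while (2) gives $|\Phi_f(A)|\le n|A|+P(A)$. Cubes suffice in (1), but their unions are needed in Theorem 1.

### 7.2. Sets that carry no obstruction

**Corollary 2.** *Every Lipschitz map $E\to\mathbb R^n$ has a divergence-free Lipschitz extension if and only if $|A|\le CP(A)$ for some $C$ and all polycubes $A$. If this holds and $n\ne4$, every orientation-preserving bi-Lipschitz homeomorphism of $\mathbb R^n$ agrees on $E$ with a volume-preserving one.*

**Proof.** For necessity, apply (2) to the identity and to a divergence-free extension of $\mathrm{id}|_E$. For sufficiency, (2) applied to $\bar f$ gives $|\Phi_f(A)|\le C\operatorname{Lip}(f)(|A|+P(A))$, so Theorem 1 applies. Similarly, $\big||F(A)|-|A|\big|\le C|A|$, so Theorem 2 applies. □

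The hyperplane $\{x_n=0\}$ is an example, since $|A|=\int_{\partial A}x_n\nu_n\,dS\le P(A)$.

### 7.3. Incompressible deformations with given boundary values

**Corollary 3.** *Let $n\ne4$, let $\Omega$ be a bounded connected Lipschitz domain, and let $F$ be an orientation-preserving bi-Lipschitz homeomorphism of $\mathbb R^n$ with $|F(\Omega)|=|\Omega|$. There is a bi-Lipschitz homeomorphism $G$ that equals $F$ outside $\Omega$, is smooth in $\Omega$, and satisfies $\det JG=1$ there.*

**Proof.** Take $E=\mathbb R^n\setminus\Omega$. The inequality of Boas and Straube [2] states that

$$\int_\Omega|u-u_\Omega|\le C\int_\Omega d\,|\nabla u|,$$

where $u_\Omega$ is the mean of $u$. Apply it to mollifications of $\mathbf 1_A$, for a polycube $A\subset\Omega$. Since $\det JF-1$ is bounded and has mean zero on $\Omega$,

$$\big||F(A)|-|A|\big|=\Big|\int_\Omega\Big(\mathbf 1_A-\frac{|A|}{|\Omega|}\Big)(\det JF-1)\Big|\le CP(A).$$

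Remark 1 and the construction of Section 5.3 give $G$. □

Tukia [27] proved that every bi-Lipschitz embedding of the unit circle in the plane extends to a bi-Lipschitz homeomorphism of the plane. Corollary 3 gives the incompressible version: if the embedding is positively oriented and encloses the same area as the unit circle, it extends to an area-preserving bi-Lipschitz embedding of the closed disc.
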